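# On Optimality of the Greedy Policy for Two-Type Bayesian Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every arm of a Bayesian bandit has one of two known reward laws and one arm is played per round, the greedy policy is exactly optimal in the classical settings of Feldman, Rodman, and Banks and Sundaram. We ask whether this remains true when $k$ of the $n$ arms are played per round, where the Gittins index theorem does not apply. We prove that it does whenever the log-likelihood ratio of an observation has a log-concave density, which includes Gaussian and exponential rewards, and also for symmetric Bernoulli rewards. The result holds for all $n$ and $k$, every horizon, every nonincreasing discount sequence and every exchangeable prior. It follows from a general theorem: for identical Markov arms with a totally positive kernel and monotone rewards, playing the $k$ leaders is optimal. For arbitrary laws the answer is negative, as we show by an example with two plays and three possible observations.

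## I. Introduction

Consider $n$ arms, each of which is either "good" or "bad". The types are hidden and do not change. In each round a learner plays $k$ distinct arms and receives a noisy reward from each, drawn from one known law if the arm is good and from another if it is bad. The greedy policy plays the $k$ arms most likely to be good and gives no weight to the information that a play provides. For $k=1$ this is the classical model in which greed costs nothing. Whether the same holds for $1<k<n$ has, to our knowledge, remained open, even for Gaussian rewards.

Earlier work follows two directions. The first concerns a single play. Feldman [1] proved that the greedy policy is optimal for two arms of opposite types; see [2], [3] for refinements. Rodman [4] treated $n$ arms of which one is distinguished, and Banks and Sundaram [5] treated independent types under geometric discounting.

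The second direction concerns multiple plays. Asymptotically optimal algorithms are known [6], [7], but exact results are scarce, because playing the $k$ arms with the largest Gittins indices [8] is not optimal in general. That rule is known to be optimal when the indices are sufficiently separated [9], or when there are infinitely many identical untried arms [10]. Weber [11] proved exact results for scheduling on parallel machines, where the state of a job moves deterministically until the job ends. For two-state Markov channels, the greedy choice of $k$ channels is studied in [12], [13] when a play reveals the state exactly, and in [14] under conditions on the model parameters when it does not. None of these results covers finitely many arms of fixed type whose beliefs are driven by Gaussian or Bernoulli noise.

The technical obstacle is that, with several plays, reordering the plays of two arms changes the times at which a third arm is played. We therefore have to control how the comparison of two arms depends on all the others. As in [12], [13], we reduce optimality to pairwise exchange inequalities and prove them by a joint induction on the horizon. We also use a recursion for the advantage of one arm over another, as in [1], [15], and the interchange of blocks of plays [16]. The positivity of the antisymmetrized two-particle kernel goes back to [17], and likelihood-ratio conditions play a related role in [11].

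We make three contributions.

- For identical Markov arms whose kernel is totally positive of order two (TP2), or is a nearest-neighbour random walk, we prove that playing the $k$ leaders is optimal. The new ingredient is an exact recursion for the advantage between two arms that are *both* being played. It shows that this advantage decreases in the state of every other arm.
- We deduce that the greedy policy is Bayes-optimal with any number of plays for Gaussian, exponential and symmetric Bernoulli rewards. Dependent priors, such as "exactly $m$ arms are good", are included.
- We show that the statement is false for general reward laws, already for $k=2$.

Section II formulates the problem and Section III studies the reward and value functions. Section IV proves the optimality theorem. Section V gives applications and the counterexample, and Section VI concludes.

## II. Problem Formulation

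Let $1\le k<n$, and let $\theta\in\{0,1\}^n$ be the vector of types, where $1$ means good. Given $\theta$, each play of arm $i$ yields an independent observation with law $f_{\theta_i}$. The reward is a function of the observation and has mean $\mu_{\theta_i}$, with $\mu_1>\mu_0$. The prior has the form

$$\nu(\theta)=c(|\theta|)\prod_{j:\theta_j=0}e^{-x_j(1)},\tag{1}$$

where $|\theta|=\sum_j\theta_j$, $c\ge0$ is arbitrary and $x(1)\in\mathbb R^n$. Taking $x(1)=0$ gives all exchangeable priors. Taking $c$ constant gives all nondegenerate independent priors.

A policy chooses a set $S_s$ of $k$ arms in round $s$ on the basis of the past. For weights $\gamma_1\ge\dots\ge\gamma_T\ge0$, maximizing the expected discounted reward is equivalent to maximizing

$$\mathbb E\sum_{s=1}^T\gamma_s\sum_{i\in S_s}\theta_i.\tag{2}$$

Suppose that $f_0$ and $f_1$ are mutually absolutely continuous. The *score* $x_i(s)$ is $x_i(1)$ plus the sum of $\log(df_1/df_0)$ over the observations of arm $i$ before round $s$. The posterior probability that arm $i$ is good is proportional to $r_i(x(s))$, where

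$$r_i(x)=\sum_{\theta:\theta_i=1}c(|\theta|)\prod_{j:\theta_j=0}e^{-x_j}.\tag{3}$$

Take as reference the measure under which every observation has law $f_1$. Relative to it, the likelihood of $\theta$ before round $s$ is $\prod_{j:\theta_j=0}e^{x_j(1)-x_j(s)}$. Hence (2) equals

$$\mathbb E\sum_{s=1}^T\gamma_s\sum_{i\in S_s}r_i(x(s)),\tag{4}$$

where the played scores now make independent random-walk steps with a common law.

We study (4) in greater generality. Each arm has a state in a set $\mathcal X\subseteq\mathbb R$. Played arms move independently according to a common Markov kernel $P$, and the other arms stay where they are. All rewards are assumed integrable. For a set $S$ of arms, let $T_SF(x)$ be the expectation of $F$ after the arms in $S$ move once, and put

$$H_SF=\sum_{i\in S}r_i+T_SF.$$

We write $T_i,H_i$ when $S=\{i\}$.

A set $S$ of $k$ arms is *leading* at $x$ if $x_i\ge x_j$ for all $i\in S$ and $j\notin S$. A policy is *greedy* if it always plays a leading set. Its undiscounted value with $t$ rounds remaining satisfies

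$$V_0=0,\qquad V_t(x)=H_SV_{t-1}(x)\quad\text{for } S\text{ leading at }x.\tag{5}$$

## III. Regular Rewards and Ordered Kernels

### A. Properties of the Immediate Reward and the Kernel

When comparing two arms $a$ and $b$, we write $u=x_a$ and $v=x_b$, and let $Y$ be the multiset of the other $n-2$ states. Its $l$-th largest element is $Y_l$, with $Y_0=+\infty$ and $Y_{n-1}=-\infty$. We write $Y\le\tilde Y$ if $Y_l\le\tilde Y_l$ for all $l$. Raising elements of a multiset raises it in this order.

**Assumption 1 (symmetry).** $r_i(x)=r(x_i;x_{-i})$ for a function $r$ that is symmetric in the coordinates of $x_{-i}$.

**Assumption 2 (harmonicity).** $T_jr_i=r_i$ for $j\ne i$.

**Assumption 3 (monotonicity).** The difference $D_0(u,v;Y)=r_a(x)-r_b(x)$ is nondecreasing in $u$. For $u\ge v$ it is nonincreasing in $Y$.

Since $D_0$ is antisymmetric in $(u,v)$, it is also nonincreasing in $v$, and it is nonnegative for $u\ge v$.

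**Definition 1.** Rewards satisfying Assumptions 1–3 are called *regular*.

**Example 1.** The rewards $r_i(x)=g(x_i)$ are regular for every nondecreasing $g$.

**Example 2.** The rewards (3) are regular. Symmetry is clear. Harmonicity holds because a score increment $\xi$ has $\mathbb E e^{-\xi}=1$ under $f_1$. Finally,

$$D_0(u,v;Y)=Z(Y)\,(e^{-v}-e^{-u}),$$

where $Z$ is a polynomial with nonnegative coefficients in the variables $e^{-Y_l}$. This formula also shows that the leading sets are exactly the sets with the largest posterior mean reward. The only exception is $Z\equiv0$, in which case all arms have the same type and every policy is optimal.

**Definition 2.** The kernel $P$ is *ordered* in either of the following cases.

- **(TP)** For all $x\ge y$, the signed measure $P(x,ds)P(y,ds')-P(x,ds')P(y,ds)$ is nonnegative on $\{s>s'\}$. In this case put $\kappa=0$.
- **(NN)** $\mathcal X=\mathbb Z$, and $P$ is a random walk with steps in $\{-1,0,1\}$. In this case put $\kappa=1$.

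Under (TP), any antisymmetric function $\Psi$ that is nonnegative on $\{s\ge s'\}$ satisfies

$$\iint\Psi(s,s')\,P(x,ds)P(y,ds')\ge0\qquad\text{for }x\ge y.\tag{6}$$

Taking $\Psi(s,s')=g(s)-g(s')$ with $g$ bounded and nondecreasing shows that $P$ is stochastically monotone. So in both cases a move from $x$ can be written as $\varphi(x,U)$, with $U$ uniform on $(0,1)$ and $\varphi$ nondecreasing in $x$. Under (NN) we take $\varphi(x,U)=x+\xi(U)$.

In Sections III and IV the rewards are regular and the kernel is ordered.

### B. Properties of the Accumulated Reward

By Assumption 2, $H_{S\cup S'}=H_SH_{S'}$ for disjoint $S$ and $S'$. Also $H_SF-H_SG=T_S(F-G)$.

**Lemma 1 (symmetry).** *$V_t$ is symmetric and does not depend on how ties are broken.*

*Proof.* Suppose this holds for $V_{t-1}$. Any two leading sets at $x$ are mapped to each other by a permutation of the arms that fixes $x$. By Assumption 1 they give the same value in (5), and this value is invariant under permutations of $x$. ∎

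We may therefore define the *advantage*

$$D_t(u,v;Y)=H_aV_t(x)-H_bV_t(x).$$

It compares one extra play of $a$ with one extra play of $b$, each followed by $t$ greedy rounds. It is antisymmetric in $(u,v)$.

The next lemma treats the case where $a$ and $b$ belong to a common leading set, that is, $u,v\ge Y_{k-1}$. Put $e=Y_{k-1}$. For independent uniforms $U_1,\dots,U_{k-2}$, let

$$Y[w]=\{\varphi(Y_1,U_1),\dots,\varphi(Y_{k-2},U_{k-2}),\,w,\,Y_k,\dots,Y_{n-2}\}.$$

Let $\Phi_Y$ be the antisymmetric random function given by

$$\Phi_Y(s,s')=D_{t-1}\big(s\vee e,\;s'\vee e;\;Y[s'\wedge e]\big)\qquad\text{for }s\ge s'.\tag{7}$$

At most $k-2$ elements of $Y[s'\wedge e]$ exceed $e$. So the two arms compared on the right of (7) again belong to a common leading set.

**Lemma 2 (two leaders).** *If $t\ge1$ and $u,v\ge Y_{k-1}$, then*

$$D_t(u,v;Y)=\mathbb E\,\Phi_Y\big(\varphi(u,U),\varphi(v,U')\big),$$

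*where all the uniforms are independent.*

*Proof.* Let $K$ consist of the arms at $Y_1,\dots,Y_{k-2}$, and let $d$ be the arm at $Y_{k-1}$. Define

$$G_a(z)=\begin{cases}H_aV_{t-1}(z),&z_a\ge z_d,\\ H_dV_{t-1}(z),&z_a<z_d,\end{cases}$$

and define $G_b$ in the same way.

Suppose $z$ differs from $x$ only in coordinate $a$. Then $K\cup\{b,a\}$ is leading at $z$ if $z_a\ge z_d$, and $K\cup\{b,d\}$ is leading otherwise. Moving $K\cup\{b\}$ changes neither $z_a$ nor $z_d$, so $V_t(z)=H_{K\cup\{b\}}G_a(z)$. Thus $H_aV_t(x)=H_{K\cup\{a,b\}}G_a(x)$, and likewise for $b$. Subtracting gives

$$D_t(u,v;Y)=T_{K\cup\{a,b\}}(G_a-G_b)(x).$$

Let the new states of $a$ and $b$ be $s\ge s'$. The value of $G_a-G_b$ is $D_{t-1}(s,s';Y[e])$ if $s'\ge e$. It is $D_{t-1}(s,e;Y[s'])$ if $s\ge e>s'$, and it is $0$ if $e>s$. This agrees with (7). The case $s<s'$ is symmetric. ∎

We next compare the lowest leader with an arm outside the leading set. Let $C\cup\{a\}$ be leading at $x$, with $a$ its lowest member, and let $b$ lie outside it. Put $\lambda=x_a$ and fix $t\ge1$.

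Let $(A_i)_{i\ge0}$ and $(B_i)_{i\ge0}$ be chains started at $x_a$ and $x_b$ and driven by the *same* uniforms, so that $A_i\ge B_i$. Put

$$\tau=\min\{i\ge1:B_i\le\lambda\},$$

with $\min\emptyset=\infty$. Let $(A',B',\tau')$ be an independent copy of $(A,B,\tau)$.

Independently, move every arm of $C$ once per round. Let $\sigma\in\{1,\dots,t\}$ be the first round after which some arm of $C$ is below $\lambda$, or $t$ if there is no such round. Let $Y^\sigma$ be the multiset of states of the arms other than $a,b$ at that time, with the arms outside $C$ unmoved.

**Lemma 3 (block interchange).** *If $V_t$ is the optimal undiscounted value for $t$ rounds, then*

$$D_t(x_a,x_b;Y)\ \ge\ \mathbb E\sum_{\substack{i,j\ge0\\ i+j=\sigma}}\mathbf 1\{\tau>i,\ \tau'>j\}\,D_{t-\sigma}(A_i,B'_j;Y^\sigma).\tag{8}$$

*Proof.* Let arm $a$ follow the path $A$ and arm $b$ the path $B'$. We compare two strategies, each of which makes one extra play and then plays $t$ rounds. In the first $\sigma$ rounds both play $C$ and one further arm. Counting the extra play, this gives $\sigma+1$ successive plays outside $C$.

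Strategy 1 uses these plays to play $a$ for $\tau$ steps and then $b$ for $\tau'$ steps. Strategy 2 plays the same two blocks in the opposite order. Both continue greedily after round $\min(\sigma,\tau+\tau'-1)$, which is a stopping time for each.

Strategy 2 is greedy after its extra play. Indeed, at the start of each round concerned, the arms of $C$ and the further arm are at or above $\lambda$, and all other arms are at or below $\lambda$. Its value is therefore $H_bV_t(x)$. By the optimality of $V_t$, the value of Strategy 1 is at most $H_aV_t(x)$.

To compare the rewards collected before the stopping time, credit a play of arm $l$ from state $z$ with $r(z;X_{-l})$, where $X$ is the state vector *at the stopping time*. By Assumption 2, $r(z;\cdot)$ evaluated at the current states of the other arms is a martingale under any strategy. So this convention does not change expected rewards. The total credit depends only on how far each arm has advanced along its path.

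Let $F(i,j)$ be the total credit plus $V_{t-\sigma}$ of the state, when $a$ has advanced $i$ steps, $b$ has advanced $j$ steps, and each arm of $C$ has advanced $\sigma$ steps.

If $\tau+\tau'\le\sigma+1$, the two strategies stop in the same state with the same credit. Otherwise both have made $\sigma+1$ plays of the pair. The number of plays of $a$ is then $\min(\tau,\sigma+1)$ for Strategy 1 and $(\sigma+1-\tau')^+$ for Strategy 2. In either case, the difference of credit plus continuation value is the telescoping sum

$$\sum_{i+j=\sigma}\mathbf 1\{\tau>i,\ \tau'>j\}\,\big[F(i+1,j)-F(i,j+1)\big].$$

Condition on the paths of $C$, the first $i$ uniforms of $a$ and the first $j$ uniforms of $b$. The indicator is then determined. By Assumption 2, the bracket has conditional mean $D_{t-\sigma}(A_i,B'_j;Y^\sigma)$. ∎

## IV. Optimality of the Greedy Policy

We state the theorem first, then the three lemmas on which it rests.

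**Theorem 1.** *Suppose the rewards are regular and the kernel is ordered. Then every greedy policy maximizes (4), for all $1\le k<n$, all $T$, all initial states and all weights $\gamma_1\ge\dots\ge\gamma_T\ge0$.*

**Lemma 4.** *$V_t$ is the optimal undiscounted value for $t$ rounds.*

**Lemma 5.** *Let $v\ge Y_{k-1}$ and $\tilde v\ge\tilde Y_{k-1}$.*

*(a) If $u\ge v$, then $D_t(u,v;Y)\ge0$.*

*(b) If $u\ge\tilde u+\kappa$, $\tilde u\ge\tilde v\ge v$ and $Y\le\tilde Y$, then $D_t(u,v;Y)\ge D_t(\tilde u,\tilde v;\tilde Y)$.*

**Lemma 6.** *If $u\ge v$ and $u\ge Y_k$, then $D_t(u,v;Y)\ge0$.*

**Remark.** The three lemmas are proved together by induction on $t$. Lemma 4 at $t$ uses Lemmas 4 and 6 at $t-1$. Lemma 5 at $t$ uses only Lemma 5 at $t-1$. Lemma 6 at $t$ uses Lemmas 4 and 5 at $t$, and Lemmas 5 and 6 at smaller values. For $k=1$, Lemma 5 is vacuous.

*Proof of Lemmas 4–6.*

**Step 1: $t=0$.** Lemma 4 is trivial. Lemmas 5 and 6 follow from Assumption 3.

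**Step 2: $t\ge1$.** Assume the three lemmas for all smaller values of $t$.

*Part 1: Lemma 4.* By dynamic programming, it suffices to show that a leading set maximizes $H_SV_{t-1}(x)$.

Suppose $S$ is not leading. Let $a$ be a highest arm outside $S$ and $b$ a lowest arm in $S$, so that $x_a>x_b$. With $S'=S\setminus\{b\}$,

$$H_{S'\cup\{a\}}V_{t-1}-H_SV_{t-1}=T_{S'}\big(H_aV_{t-1}-H_bV_{t-1}\big).$$

After $S'$ moves, only its $k-1$ arms can lie strictly above $a$. So the right side is nonnegative at $x$, by Lemma 6 at $t-1$. Each such exchange strictly increases $\sum_{i\in S}x_i$, and finitely many exchanges produce a leading set.

*Part 2: Lemma 5.* Let $Y\le\tilde Y$, and define $\Phi_Y$ and $\Phi_{\tilde Y}$ with the same uniforms $U_1,\dots,U_{k-2}$. We claim that

$$\Phi_Y(s,s')\ge0\qquad\text{if }s\ge s',\tag{9}$$

$$\Phi_Y(s,s')\ge\Phi_{\tilde Y}(\tilde s,\tilde s')\qquad\text{if }s\ge\tilde s+\kappa\text{ and }\tilde s\ge\tilde s'\ge s'.\tag{10}$$

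Inequality (9) is Lemma 5(a) at $t-1$. For (10), put $e=Y_{k-1}$ and $\tilde e=\tilde Y_{k-1}$, so that $e\le\tilde e$. If $\tilde s\le\tilde e$, the right side is zero and (9) applies. Otherwise the first arguments in (7) are $s$ and $\tilde s$, and

$$s'\vee e\le\tilde s'\vee\tilde e\le\tilde s,\qquad Y[s'\wedge e]\le\tilde Y[\tilde s'\wedge\tilde e].$$

So Lemma 5(b) at $t-1$ gives (10). We now use Lemma 2 in each of the two cases.

*Case (TP).* Statement (a) follows from (9) and (6).

For (b), apply (10) with $\tilde Y=Y$. Together with antisymmetry, it shows that $\Phi_Y$ is nondecreasing in its first argument and nonincreasing in its second, on all of $\mathcal X^2$. By (10) again, the antisymmetric function $\Phi_Y-\Phi_{\tilde Y}$ is nonnegative on $\{s\ge s'\}$. Hence

$$\mathbb E\,\Phi_Y(\varphi(u,U),\varphi(v,U'))\ \ge\ \mathbb E\,\Phi_Y(\varphi(\tilde u,U),\varphi(\tilde v,U'))\ \ge\ \mathbb E\,\Phi_{\tilde Y}(\varphi(\tilde u,U),\varphi(\tilde v,U')).$$

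The first inequality uses the monotonicity of $\varphi$, and the second uses (6). This is (b).

*Case (NN).* Let $\xi,\xi'$ be the steps of the two arms. Statement (a) is trivial if $u=v$, and it follows from (9) if $u\ge v+2$. If $u=v+1$, only the outcome $(\xi,\xi')=(-1,1)$ can contribute a negative value, namely $-\Phi_Y(v+1,v)$. The outcome $(1,-1)$ has the same probability and contributes $\Phi_Y(v+2,v-1)$. By (10), this is at least $\Phi_Y(v+1,v)$. This proves (a).

If $\tilde u=\tilde v$, then (b) reduces to (a). Otherwise $u\ge v+2$, so $u+\xi\ge v+\xi'$ always. For every outcome,

$$\Phi_Y(u+\xi,v+\xi')\ge\Phi_{\tilde Y}(\tilde u+\xi,\tilde v+\xi').$$

This is (10) when $\tilde u+\xi\ge\tilde v+\xi'$. In the remaining case, (9) shows that the left side is nonnegative and the right side is nonpositive. Taking expectations gives (b).

*Part 3: Lemma 6.* If $v\ge Y_{k-1}$, this is Lemma 5(a). Otherwise some leading set contains $a$ but not $b$. Let $a'$ be its lowest member, and write

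$$H_aV_t-H_bV_t=(H_aV_t-H_{a'}V_t)+(H_{a'}V_t-H_bV_t).$$

The first term is zero if $a'=a$, and is otherwise nonnegative by Lemma 5(a). We may therefore assume that $a$ is the lowest leader and that $x_a>x_b$. By Part 1, Lemma 3 applies.

The triples $(A,B,\tau)$ and $(A',B',\tau')$ are exchangeable and independent of $(\sigma,Y^\sigma)$. So twice the right side of (8) equals

$$\mathbb E\sum_{i+j=\sigma}\mathbf 1\{\tau>i,\ \tau'>j\}\,\Gamma_{ij},\qquad \Gamma_{ij}=D(A_i,B'_j)+D(A'_j,B_i),$$

where $D(\cdot,\cdot)=D_{t-\sigma}(\cdot,\cdot\,;Y^\sigma)$. We show that $\Gamma_{ij}\ge0$ whenever the indicator is $1$. Note that $A_i\ge B_i+\kappa$ and $A'_j\ge B'_j+\kappa$, and that

$$\Gamma_{ij}=D(A_i,B'_j)-D(B_i,A'_j).\tag{11}$$

If $\sigma=t$, then (11) is nonnegative by Assumption 3.

Suppose $\sigma<t$. Then some arm of $C$ is below $\lambda$, so $e:=Y^\sigma_{k-1}\le\lambda$. On the event $\{\tau>i,\tau'>j\}$ we have $A_i,A'_j\ge\lambda$. Since $i+j\ge1$, the larger of $B_i$ and $B'_j$ exceeds $\lambda$. By the symmetry of $\Gamma_{ij}$ we may assume $B_i\ge B'_j$, so that $B_i>\lambda$. Three cases remain.

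*Case 1: $B_i<A'_j$.* Both $D(A_i,B'_j)$ and $D(A'_j,B_i)$ are nonnegative, by Lemma 6 at $t-\sigma$.

*Case 2: $B_i\ge A'_j$ and $B'_j\ge e$.* Lemma 5(b) shows that (11) is nonnegative.

*Case 3: $B_i\ge A'_j$ and $B'_j<e$.* Let $d$ be the arm at $Y^\sigma_{k-1}$. At the state $(A_i,B'_j;Y^\sigma)$, write

$$D(A_i,B'_j)=(H_aV_{t-\sigma}-H_dV_{t-\sigma})+(H_dV_{t-\sigma}-H_bV_{t-\sigma}).$$

At most $k-1$ arms lie strictly above $d$, so the second term is nonnegative by Lemma 6 at $t-\sigma$. The first term is $D_{t-\sigma}(A_i,e;\hat Y)$, where $\hat Y$ is $Y^\sigma$ with one copy of $e$ replaced by $B'_j$. We have $\hat Y\le Y^\sigma$ and $\hat Y_{k-1}\le e\le A'_j$. By Lemma 5(b), the first term is at least $D(B_i,A'_j)$. So (11) is nonnegative.

This completes the induction. ∎

*Proof of Theorem 1.* Put $\gamma_{T+1}=0$. The objective (4) equals $\sum_{t=1}^T(\gamma_t-\gamma_{t+1})J_t$, where $J_t$ is the expected undiscounted reward of the first $t$ rounds. The coefficients are nonnegative. By Lemmas 1 and 4, a greedy policy maximizes every $J_t$ simultaneously. ∎

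**Corollary 1.** *In the two-type Bayesian bandit with a prior (1), let $\xi=\log(df_1/df_0)$. The greedy policy is Bayes-optimal for all $n,k,T$ and all nonincreasing nonnegative weights in each of the following cases:*

*(i) $\xi$ has a log-concave density under $f_1$;*

*(ii) $\xi\in\{-h,0,h\}$ for some $h>0$, and all initial scores lie in $h\mathbb Z$.*

*Proof.* The rewards are regular by Example 2. A log-concave density $p$ satisfies

$$p(s-x)p(s'-y)\ge p(s'-x)p(s-y)\qquad\text{for }x\ge y,\ s>s'.$$

Indeed, the two arguments on the left lie between the two on the right and have the same sum. So (i) gives (TP). After dividing the scores by $h$, (ii) gives (NN). ∎

**Corollary 2.** *For identical Markov arms with an ordered kernel and a bounded nondecreasing reward $g$, playing the $k$ highest arms is optimal for every finite horizon and for infinite-horizon geometric discounting.*

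*Proof.* Apply Theorem 1 to Example 1. In the discounted case, let $T\to\infty$. ∎

The Gittins index of such an arm is nondecreasing in its state, by the monotone coupling $\varphi$. Corollary 2 thus gives a class of problems in which a Gittins index rule is optimal with multiple plays. It needs neither the separation condition of [9] nor the infinite supply of arms in [10].

## V. Applications to Bayesian Bandits

### A. Gaussian and Other Log-Concave Rewards

Let $f_0$ and $f_1$ be two members of a one-parameter natural exponential family with log-concave densities. Then $\xi$ is an affine function of the observation, so Corollary 1(i) applies to every prior of the form (1). This covers Gaussian rewards with a common variance, exponential rewards, and gamma rewards with a common shape parameter of at least $1$.

For example, suppose a uniformly random set of $m$ arms has law $N(\mu_1,1)$ and the others have law $N(\mu_0,1)$. It is exactly optimal, at every horizon, to play the $k$ arms with the largest values of

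$$\text{total reward so far}\ -\ \tfrac12(\mu_0+\mu_1)\times\text{number of plays so far}.$$

The rule does not depend on $m$ or $T$.

### B. Symmetric Bernoulli Rewards

Suppose good arms succeed with probability $p\in(1/2,1)$ and bad arms with probability $1-p$. Then $\xi=\pm\log\frac p{1-p}$, and Corollary 1(ii) applies. For every exchangeable prior, it is optimal to play the $k$ arms with the largest excess of successes over failures. This rule does not depend on $p$, the prior or the horizon.

### C. Failure for General Reward Laws

The single-play theorems of [1], [4], [5] need no shape condition on the two laws. With two plays, some condition is necessary.

**Theorem 2.** *There are two laws on three points and a prior of the form (1), with $n=37$, $k=2$, $T=13$ and no discounting, for which every greedy policy is strictly suboptimal. The laws can be taken mutually absolutely continuous, and the types independent.*

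We first allow one observation to be conclusive. The observations are $\alpha,\beta,\star$. The reward is $1$ for $\star$ and $0$ otherwise. For small $\varepsilon>0$, let

$$f_0(\alpha)=f_0(\beta)=\tfrac12,\qquad f_1(\alpha)=\tfrac12e^{-2\varepsilon},\qquad f_1(\beta)=\tfrac12e^{-7\varepsilon},\qquad f_1(\star)=q=\tfrac92\varepsilon+O(\varepsilon^2).$$

Give each arm a *level*. It falls by $2$ on $\alpha$, falls by $7$ on $\beta$, and becomes $+\infty$ on $\star$. The initial levels are as follows.

| Arms | $c$ | $a$ | 8 upper reserves | 26 lower reserves | $b$ |
|---|---|---|---|---|---|
| Initial level | $2$ | $0$ | $-7$ | $-8$ | $0$ |

Policy I plays the two arms of highest level, breaking ties in the left-to-right order of the table. It therefore starts with $\{c,a\}$. Policy II starts with $\{c,b\}$ and afterwards uses the rule of Policy I. Let $N^{\rm I}$ and $N^{\rm II}$ be their numbers of plays of $b$. The following lemma is proved in the Appendix.

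**Lemma 7.** *If $b$ is bad and all other arms are good, then $\mathbb E[N^{\rm II}-N^{\rm I}]=-q/64+O(q^2)$.*

*Proof of Theorem 2.* Let exactly one arm be bad, arm $i$ with probability proportional to $w_i$. Maximizing the expected reward is equivalent to minimizing

$$L(\pi)=\sum_iw_i\,\mathbb E_\pi[\text{number of plays of }i\mid i\text{ is bad}].$$

First take $w_i=e^{-\varepsilon\ell_i}$, where $\ell_i$ is the initial level of arm $i$. The posterior weights have the same form with the current levels, so both policies are greedy. By the symmetry argument of Lemma 1, all greedy policies have the same value. Hence $L({\rm I})=L({\rm II})$.

Now raise $w_b$ from $1$ to $e^{\varepsilon/2}$. Finite levels are integers and $b$ loses all ties, so Policy I is still greedy. By Lemma 7,

$$L({\rm II})-L({\rm I})=(e^{\varepsilon/2}-1)\big(-q/64+O(q^2)\big).$$

This is negative for small $\varepsilon$. Fix such an $\varepsilon$.

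For independent types, give arm $i$ prior odds $\eta w_i$ of being bad. Policy I remains greedy. The expected number of plays of bad arms under a fixed policy $\pi$ is $\eta L(\pi)+O(\eta^2)$, so the strict inequality persists for small $\eta$.

Finally, multiply the probabilities of $\alpha$ and $\beta$ under both laws by $1-\zeta$, and give the remaining mass to $\star$. The likelihood ratios of $\alpha$ and $\beta$ do not change. For small $\zeta$, one $\star$ outweighs all other differences of score within 13 rounds. At most two arms ever show $\star$ under Policy I, so it remains greedy. The strict inequality persists by continuity in $\zeta$. ∎

## VI. Conclusion

The optimality of the greedy policy for two-type bandits does not extend to multiple plays under arbitrary reward laws. It does extend, for every number of plays and every horizon, when the log-likelihood ratio has a log-concave density and when the rewards are symmetric Bernoulli. The proof also covers identical Markov arms with a TP2 kernel. We have not characterized all pairs of laws for which the greedy policy is optimal. In particular, we leave open the case of Bernoulli arms whose two success probabilities do not sum to one.

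## Appendix: Proof of Lemma 7

Draw in advance a list of 13 observations for each arm, and use the same lists for both policies. Write $a_1,b_1,c_1$ for the first entries of $a,b,c$.

The probability that the lists contain two or more stars is $O(q^2)$, so we assume there is at most one. Up to a factor $1+O(q)$, the probability of a configuration with one star is obtained by giving weight $q$ to the star and weight $1/2$ to every other entry.

At the start of every round, at least two lower reserves are unplayed. Hence $b$ is never played at a level of $-8$ or below.

**Case 1: $b_1=\alpha$.** Then $b$ can be played only at the levels $0,-2,-4,-6$. While $b$ is at one of these levels, each round contains a play of $a$, $b$ or $c$ at a finite level above $-7$. These arms have at most $4$, $4$ and $5$ such plays respectively. So within 13 rounds both policies make all such plays of $b$, and $N^{\rm I}=N^{\rm II}$.

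In the remaining cases $b_1=\beta$. By the same count, $b$ is played at level $0$. It then waits at level $-7$, so its number of plays $N$ is $1$ or $2$.

For $i\in\{a,c\}$, let $W_i$ be the number of plays that arm $i$ would make at levels of at least $-7$ if it were played repeatedly. Put $W_i=\infty$ if one of these plays shows $\star$. When $W_a$ and $W_c$ are finite, direct inspection gives:

- $W_a\le4$, with equality exactly when the list of $a$ begins $\alpha\alpha\alpha$.
- $W_c=4$ exactly when the list of $c$ begins $\alpha\alpha\alpha\beta$.
- $W_c\le3$ if $c_1=\beta$.

**Case 2: $a_1\ne\star$ and $(a_1,c_1)\ne(\alpha,\beta)$.** In round 2, Policy I plays $\{b,c\}$ and Policy II plays $\{a,c\}$. The two policies then coincide, so $N^{\rm I}=N^{\rm II}$.

**Case 3: $(a_1,c_1)=(\alpha,\beta)$, and $W_a,W_c$ are finite.** Suppose that $N=1$ for one of the policies. Then its other 25 plays are all at levels of at least $-7$.

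If no upper reserve shows $\star$, there are at most $4+3+8=15$ such plays. If one does, it is not played in the first $\min(W_a,W_c)$ rounds. The number of such plays is then at most

$$W_a+W_c+7+13-\min(W_a,W_c)\le24.$$

Both bounds give a contradiction. Hence $N^{\rm I}=N^{\rm II}=2$.

**Case 4: $a_1=\star$, or $(a_1,c_1)=(\alpha,\beta)$ and one of $W_a,W_c$ is infinite.** Write $\{i,j\}=\{a,c\}$, with $W_i=\infty$. Let $m$ be the number of rounds in which $i$ is not played.

- If $i=a$, then $m=0$ for Policy I. For Policy II, $m=1$, since it omits $a$ only in round 1.
- If $i=c$, then $m=0$ for Policy II. For Policy I, $m=1$, since it omits $c$ only in round 2.

Arm $i$ always precedes $b$ when $b$ is at level $-7$. The other plays that precede the second play of $b$ are the $W_j$ plays of $j$ and one play of each upper reserve. Counting the 26 plays, $N=2$ requires

$$(13-m)+2+8+W_j\le26,$$

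while $N=1$ requires

$$(13-m)+1+8+W_j\ge26.$$

So $N=2$ if and only if $W_j\le3+m$. Therefore

$$N^{\rm II}-N^{\rm I}=\begin{cases}\ \ \,\mathbf 1\{W_c=4\},&i=a,\\ -\mathbf 1\{W_a=4\},&i=c.\end{cases}$$

It remains to add the probabilities. The difference is $+1$ exactly when $b_1=\beta$, $a_1=\star$ and the list of $c$ begins $\alpha\alpha\alpha\beta$. This has weight

$$\tfrac12\cdot q\cdot\tfrac1{16}=\tfrac{2q}{64}.$$

The difference is $-1$ exactly when $b_1=\beta$, the list of $a$ begins $\alpha\alpha\alpha$, and the list of $c$ begins $\beta\star$ or $\beta\alpha\star$. This has weight

$$\tfrac12\cdot\tfrac18\cdot\big(\tfrac q2+\tfrac q4\big)=\tfrac{3q}{64}.$$

The expected difference is therefore $-q/64+O(q^2)$. ∎
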